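# Fast Evaluation of Nonlinear Opinion Dynamics with Bounded Influence on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict, disagreement, controversy and polarization can be computed in nearly linear time for the Friedkin–Johnsen model, whose equilibrium solves a linear system. We show that linearity is not needed. Let the agents of a weighted digraph respond to one another through black-box functions whose sensitivity to each neighbor is at most a known arc weight. For opinions in $[-1,1]$, we compute the equilibrium to accuracy $\epsilon$ with $O(r^2\log(1/\epsilon))$ evaluations of each function, regardless of the number of agents and of the weights. The remaining work is $\tilde O(rm\log(1/\epsilon))$ expected real operations, where $m$ is the size of the network. The rank $r$ equals one for arbitrary pairwise interactions and for monotone interactions with any number of arguments, and it never exceeds the number of arguments. The quantities of interest, when nonzero, then follow to relative error. For vector-valued opinions we give a second algorithm whose cost grows linearly with the weights, and we prove that this growth is unavoidable in high dimension.

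## 1 Introduction

The Friedkin–Johnsen (FJ) model [1] underlies many quantitative studies of conflict, disagreement and polarization in social networks [2, 3]. Xu, Bao and Zhang [4] made these quantities computable on very large undirected graphs by reducing them to two calls of a Laplacian solver.

That reduction requires every agent to take an exact weighted average. An agent might instead saturate, discount the most extreme voice, turn against a radical neighbor, or react to a group as a whole. The equilibrium then solves a nonlinear system, which on a directed graph need not have a potential function. One can simulate the dynamics, but the number of sweeps can be proportional to the largest weighted degree $d_{\max}$.

In this paper, we show that fast evaluation survives when the weights are only *upper bounds on influence*. Our main result (Theorem 4.4) computes the equilibrium of any such dynamics with real-valued opinions in $O(r\log(1/\epsilon))$ rounds. Each round evaluates every interaction at most $2r$ times and does nearly linear additional work. Here $r$ is the rank of Definition 3.2. It is one for pairwise interactions, monotone or not, and for monotone interactions of any size.

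The result has a consequence outside opinion dynamics (Corollary 4.6). Suppose that a nondecreasing map of $\mathbb R^n$ has its increments dominated by a known nonnegative matrix with row sums below one. Then each further bit of its fixed point costs a *constant* number of evaluations, independent of the dimension and the contraction factor.

For vector-valued opinions, we give an algorithm that evaluates an interaction of weight $w$ an expected $O((1+w)\log(1/\epsilon))$ times (Theorem 5.2). Two lower bounds show that the number of rounds must grow polynomially with the rank, and that the factor $w$ is necessary in high dimension.

**Related work.** Fast algorithms for the FJ model now cover directed graphs [5], signed graphs [6], sublinear-time estimation [7, 8] and local iteration [9]. All of them concern linear dynamics. Directed linear systems of this kind are solvable in nearly linear time [10, 11]. Nearly or almost linear algorithms also exist for some nonlinear problems with a convex potential, including flow diffusion [12] and hypergraph Laplacian systems [13].

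In numerical analysis, the maps we study are called $P$-contractions [14]. After a diagonal rescaling they are Euclidean contractions, so the ellipsoid method applies, with a number of evaluations polynomial in the dimension [15]. General maximum-norm contractions form a larger class. They can be solved with polynomially many queries [16], but they encode simple stochastic games [17], and our results do not cover them.

Our outer loop has the form of a derivative-free trust-region method [18]. Box-shaped trust regions were used for matrix scaling in [19]. The main new step is Lemma 4.1, which gives global geometric convergence without smoothness or a potential. The inner loop combines smoothing of complementarity problems [20] with Newton continuation along a geometric schedule, as in [21].

The update in Section 5 is a dual-free coordinate step [22], related to cycle updates for Laplacian systems [23]. Variance reduction for asymmetric linear systems was studied in [24]. Our analysis uses the forest matrix to handle directed, nonlinear interactions node by node. The lower bounds use the standard hidden-chain method [25, 26]; a deterministic analogue of Theorem 6.2 appears in [27].

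## 2 Preliminary

In this section, we fix notation and state the one external algorithm that we use.

### 2.1 Digraph and Forest Matrix

Let $\mathcal G$ be a digraph on $n\ge2$ nodes, with loops allowed, and let $\mathbf A=(w_{ij})$ be its nonnegative weight matrix. Write
$$d_i=\sum_jw_{ij},\qquad d_{\max}=\max_i d_i,\qquad W=\sum_i d_i .$$
We assume $W>0$. The Laplacian is $\mathbf L=\mathbf D-\mathbf A$, where $\mathbf D=\operatorname{diag}(d_i)$. The forest matrix is
$$\mathbf\Omega=(\mathbf I+\mathbf L)^{-1}=\sum_{t\ge0}\big((\mathbf I+\mathbf D)^{-1}\mathbf A\big)^t(\mathbf I+\mathbf D)^{-1}.$$
It is entrywise nonnegative, and $\mathbf\Omega\mathbf 1=\mathbf 1$.

We write $|\cdot|$ for the Euclidean norm of one opinion and $\|x\|=\max_i|x_i|$ for the norm of an opinion profile. For a matrix, $\|\mathbf B\|$ is the largest absolute row sum. Let $t_+=\max\{t,0\}$, and let $\operatorname{clip}(t)$ be the point of $[-1,1]$ nearest to $t$. Scalar functions and inequalities act on vectors entrywise.

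Running times count exact real operations, including exponentials and logarithms. The notation $\tilde O$ hides fixed powers of $\log(n(1+d_{\max}))$.

### 2.2 Linear Solver

Let $\mathbf B\ge0$ have spectral radius below one, and let $K$ bound the row and column sums of $(\mathbf I-\mathbf B)^{-1}$. Theorem 2 of [11], used with the solver of [10], solves a system in $\mathbf I-\mathbf B$ to relative $\ell_2$ residual $\delta$ with constant probability. Its time is linear in the size of the system, up to powers of $\log(nK/\delta)$. We use the following consequence.

**Lemma 2.1.** *Let $\mathbf B$ be a real $n\times n$ matrix with at most $m$ nonzero entries, where $m\ge n$, and let $\|\mathbf B\|\le1-\alpha$ with $\alpha>0$. Given $v$, one can compute $x$ with*
$$\|x-(\mathbf I-\mathbf B)^{-1}v\|\le\|v\|/8$$
*in expected time $m\log^{O(1)}(n/\alpha)$.*

*Proof.* Split $\mathbf B=\mathbf B^+-\mathbf B^-$ into positive and negative parts. Apply the cited solver to the nonnegative matrix $\begin{pmatrix}\mathbf B^+&\mathbf B^-\\ \mathbf B^-&\mathbf B^+\end{pmatrix}$ and the right-hand side $(v,-v)$, with $K=2n/\alpha$ and $\delta=\alpha/(8\sqrt{2n})$. From its output $(x',x'')$ form $x=(x'-x'')/2$.

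On success, $\|v-(\mathbf I-\mathbf B)x\|\le\alpha\|v\|/8$. We check this inequality and repeat until it holds. The claim follows from $\|(\mathbf I-\mathbf B)^{-1}\|\le1/\alpha$. ∎

## 3 Bounded-Influence Opinion Dynamics and Its Relevant Quantities

This section defines the model and the quantities to be evaluated.

### 3.1 The Model

Opinions lie in $\mathbb R^k$. Agent $i$ has an internal opinion $s_i$ and its own finite set $\mathcal A_i$ of interactions.

**Definition 3.1.** An *interaction* $a$ consists of a nonempty set $S_a$ of agents, known weights $w_{aj}>0$ for $j\in S_a$, and an $\mathbb R^k$-valued function $f_a$, available through evaluation, such that
$$|f_a(x)-f_a(x')|\le\sum_{j\in S_a}w_{aj}|x_j-x'_j|\qquad\text{for all }x,x'. \tag{1}$$

Put $w_a=\sum_jw_{aj}$. The graph $\mathcal G$ has weights $w_{ij}=\sum_{a\in\mathcal A_i}w_{aj}$, so $d_i=\sum_{a\in\mathcal A_i}w_a$. The size of the network is $m=n+\sum_a|S_a|$. The updating rule is
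$$F_i(x)=\frac{s_i+\sum_{a\in\mathcal A_i}f_a(x)}{1+d_i}. \tag{2}$$
The FJ model has one interaction $f_a(x)=w_{ij}x_j$ for each arc. For $k=1$, a function given only on opinions in $[-1,1]$ can be extended by clipping its arguments.

**Definition 3.2.** Let $k=1$. An argument $j\in S_a$ is *declared monotone* if we are given a sign $\sigma_{aj}\in\{\pm1\}$ such that $f_a$ is nondecreasing in $\sigma_{aj}x_j$. The declared arguments, if any, form one *block*. Every other argument forms a block by itself, with $\sigma_{aj}=1$. Let $r_a$ be the number of blocks. The *rank* is $r=\max_ar_a$.

The following examples show the range of the model.

- **Pairwise responses.** Take $f_a(x)=w_{ij}T(x_j)$ with any 1-Lipschitz $T$. This includes distrust, saturation, and following moderate opinions while opposing extreme ones. The rank is one.
- **Monotone aggregation.** For example, $f_a(x)=\sum_{j\in S_a}x_j-(\max_{j\in S_a}x_j-\theta)_+$ has unit weights and discounts the highest opinion. The rank is one for any $|S_a|$.
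- **Group interactions.** Any function of at most $r$ opinions that satisfies (1) has rank at most $r$.

**Proposition 3.3.** *The map $F$ has a unique fixed point $z$. For every $x$, the number $\operatorname{res}(x)=\max_i(1+d_i)|F_i(x)-x_i|$ satisfies*
$$\|x-z\|\le\operatorname{res}(x)\le(1+2d_{\max})\|x-z\|.$$

*Proof.* By (1), $(1+d_i)|F_i(x)-F_i(x')|\le d_i\|x-x'\|$. Thus $F$ is a contraction and has a unique fixed point. Taking $x'=z$ shows that $(1+d_i)|F_i(x)-x_i|$ differs from $(1+d_i)|z_i-x_i|$ by at most $d_i\|x-z\|$. This gives the upper bound. The lower bound follows at an index maximizing $|z_i-x_i|$. ∎

### 3.2 Measures for Conflict, Disagreement, Polarization, and Controversy

**Definition 3.4** ([2, 3, 4]). Let $\bar z=\frac1n\sum_iz_i$. The internal conflict, disagreement, polarization and controversy are
$$C_{\rm I}=\sum_i|z_i-s_i|^2,\qquad D=\frac12\sum_{i,j}w_{ij}|z_i-z_j|^2,$$
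$$P=\sum_i|z_i-\bar z|^2,\qquad C=\sum_i|z_i|^2 .$$
The disagreement-controversy index is $I_{\rm dc}=D+C$.

For the undirected FJ model these are the quantities of [4]. If $Q$ is any of them, let $Q(x)$ denote the same expression with $x$ in place of $z$. Each $Q(x)$ is the squared Euclidean norm of an affine function of $x$. The triangle inequality therefore gives
$$\big|\sqrt{Q(x)}-\sqrt Q\big|\le\kappa\|x-z\|,\qquad \kappa=\sqrt{n+2W}. \tag{3}$$
It remains to approximate $z$.

## 4 Fast Approximation Algorithm for Real-Valued Opinions

In this section $k=1$. Given a current profile $x$ and a step length $h>0$, we replace each interaction by an affine interpolant. We then solve the resulting linear model with every opinion confined to within $h$ of its current value.

The difficulty is that an arbitrary perturbation of $F$ can be amplified by a factor $1+d_{\max}$ in its fixed point. We choose the interpolant so that its error is not amplified.

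Fix an interaction $a$ and write $\sigma_j=\sigma_{aj}$. For a block $J$, let $\sigma_J\in\mathbb R^n$ have entries $\sigma_j$ on $J$ and zero elsewhere. Define
$$w_J=\sum_{j\in J}w_{aj},\qquad \mu_J(y)=\frac1{w_J}\sum_{j\in J}w_{aj}\sigma_jy_j,$$
and
$$\ell_a(y)=\sum_J\left[\frac{1+\mu_J(y)}{2r_a}f_a(x+r_ah\sigma_J)+\frac{1-\mu_J(y)}{2r_a}f_a(x-r_ah\sigma_J)\right]. \tag{4}$$
The affine function $\ell_a(y)$ stands in for $f_a(x+hy)$. It is determined by $2r_a$ evaluations. By (1), the two values for block $J$ differ by at most $2r_ahw_J$. Hence the coefficient of $y_j$ has absolute value at most $hw_{aj}$.

**Lemma 4.1.** *Let $\|y\|\le1$ and $\rho\ge(r+1)h$. If $\|z-x-hy\|\le\rho$, then*
$$|f_a(z)-\ell_a(y)|\le w_a\rho .$$

*Proof.* Since $|\mu_J(y)|\le1$, the coefficients in (4) form a probability distribution. Let $v$ equal $\pm r_ah\sigma_J$ with probability $(1\pm\mu_J(y))/(2r_a)$. Then $\ell_a(y)=\mathbb E f_a(x+v)$, and $\mathbb E[\sigma_jv_j]=h\mu_J(y)$ for $j\in J$.

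Put $\xi=v-hy$ and $e=z-x-hy$. Then $z-(x+v)=e-\xi$, and for every block $J$,
$$|e_j|\le\rho,\qquad|\xi_j|\le\rho,\qquad\sum_{j\in J}w_{aj}\sigma_j\,\mathbb E\xi_j=0. \tag{5}$$
Changing one argument at a time gives
$$f_a(z)-f_a(x+v)\le\sum_{j\text{ undeclared}}w_{aj}|e_j-\xi_j|+\sum_{j\text{ declared}}w_{aj}\big(\sigma_j(e_j-\xi_j)\big)_+ .$$

An undeclared argument is a block by itself, so $\mathbb E\xi_j=0$. The function $t\mapsto\mathbb E|t-\xi_j|$ is convex. It equals $\rho$ at $t=\pm\rho$, because $|\xi_j|\le\rho$. Hence $\mathbb E|e_j-\xi_j|\le\rho$.

For a declared argument, $(\sigma_j(e_j-\xi_j))_+\le\rho-\sigma_j\xi_j$, because $\sigma_je_j\le\rho$ and the right side is nonnegative. By (5), the declared block $J$ contributes at most $w_J\rho$ in expectation.

Adding the blocks gives $f_a(z)-\ell_a(y)\le w_a\rho$. Replacing $(e,\xi)$ by $(-e,-\xi)$ in the same argument bounds $\ell_a(y)-f_a(z)$. ∎

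The bound $w_a\rho$ is the one that (1) gives for the exact value $f_a(x+hy)$. Thus, at distance at least $(r+1)h$ from the equilibrium, interpolation loses nothing.

Define a vector $b$ and a matrix $\mathbf B$ by the identity
$$x_i+h(b+\mathbf By)_i=\frac{s_i+\sum_{a\in\mathcal A_i}\ell_a(y)}{1+d_i}\qquad\text{for all }y. \tag{6}$$
The matrix has at most $m$ nonzero entries, and $\|\mathbf B\|\le1-\alpha$ with $\alpha=1/(1+d_{\max})$. Consequently, the equation
$$y^*=\operatorname{clip}(b+\mathbf By^*) \tag{7}$$
has a unique solution.

**Lemma 4.2.** *The solution of (7) satisfies*
$$\|z-x-hy^*\|\le\max\{(r+1)h,\ \|z-x\|-h\}.$$

*Proof.* Let $\rho=\|z-x-hy^*\|$ and suppose that $\rho>(r+1)h$. Choose $i$ attaining the norm. By symmetry, assume $z_i-x_i-hy_i^*=\rho$. Lemma 4.1, equation (6) and $z=F(z)$ give
$$x_i+h(b+\mathbf By^*)_i\ \ge\ z_i-\frac{d_i}{1+d_i}\rho\ >\ z_i-\rho\ =\ x_i+hy_i^*.$$
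So clipping strictly lowers coordinate $i$, which forces $y_i^*=1$. Therefore $\|z-x\|\ge z_i-x_i=\rho+h$. ∎

We next solve (7). Constant accuracy suffices, and no further evaluations of the interactions are needed.

**Lemma 4.3.** *Let $\|\mathbf B\|\le1-\alpha$ with $0<\alpha<1$, and let $\Lambda=1+\ln(1/\alpha)$. A vector $y$ with $\|y-y^*\|\le1/4$ can be computed with at most $64\Lambda^2$ calls to Lemma 2.1 and $O(m\Lambda^2)$ other operations.*

*Proof.* Put $\gamma=1-\alpha$ and $\eta=1/(8\Lambda)$. Let $\zeta$ be a random variable with density $e^{-|t|/\eta}/(2\eta)$. Direct integration gives
$$\mathbb E|t+\zeta|=|t|+\eta e^{-|t|/\eta}, \tag{8}$$
which is nondecreasing in $|t|$. Define
$$\psi(t)=\mathbb E\operatorname{clip}(t+\zeta)=\operatorname{clip}(t)+\frac\eta2\big(e^{-|t+1|/\eta}-e^{-|t-1|/\eta}\big).$$
Then $|\psi|\le1$ and $1-\psi'(t)=\Pr(|t+\zeta|\ge1)\in[0,1]$.

Shifting the density by $\tau$ changes it by a factor of at most $e^{|\tau|/\eta}$. For $|\tau|\le\eta$, this gives $|\psi'(t+\tau)-\psi'(t)|\le(2|\tau|/\eta)(1-\psi'(t))$. Integrating,
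$$|\psi(t+\tau)-\psi(t)-\psi'(t)\tau|\le(1-\psi'(t))\,\tau^2/\eta\qquad(|\tau|\le\eta). \tag{9}$$

For $\theta\in[0,1]$, let $u(\theta)$ be the unique solution of $u=b+\theta\mathbf B\psi(u)$. We follow this path from $u(0)=b$ to $u(1)$.

*The endpoint is accurate.* Let $u^*=b+\mathbf By^*$, so that $y^*=\operatorname{clip}(u^*)$. Let $E=\|u(1)-u^*\|$. Since $|\psi(t)-\operatorname{clip}(t')|\le\mathbb E|t-t'+\zeta|$, equation (8) yields
$$E\le\gamma\big(E+\eta e^{-E/\eta}\big).$$
Hence $(E/\eta)e^{E/\eta}\le1/\alpha$, and so $E\le\eta\Lambda=1/8$.

*The path has few steps.* Define $\theta_t$ by $1-\gamma\theta_t=\max\{(1-\eta/8)^t,\alpha\}$. Then $\theta_0=0$, and $\theta_t=1$ for some $t\le64\Lambda^2$. Subtracting the equations for consecutive parameters and using $|\psi|\le1$ gives
$$\|u(\theta_{t+1})-u(\theta_t)\|\le\frac{\gamma(\theta_{t+1}-\theta_t)}{1-\gamma\theta_t}\le\frac\eta8 .$$

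*One linear solve suffices per step.* Suppose we have $u$ with $\|u-u(\theta_t)\|\le\eta/8$. Put $\theta=\theta_{t+1}$, so that $\|u-u(\theta)\|\le\eta/4$. With $\mathbf S=\operatorname{diag}(\psi'(u))$, consider the Newton system
$$(\mathbf I-\theta\mathbf B\mathbf S)\delta=b+\theta\mathbf B\psi(u)-u. \tag{10}$$
The error $e=u+\delta-u(\theta)$ satisfies
$$e=\theta\mathbf B(\mathbf Se-p),\qquad p=\psi(u(\theta))-\psi(u)-\mathbf S(u(\theta)-u).$$
By (9), $|p_j|\le(1-\mathbf S_{jj})\eta/16$. Hence $\|e\|\le\gamma\max\{\|e\|,\eta/16\}$, which implies $\|e\|\le\eta/16$.

The right side of (10) has norm at most $2\|u-u(\theta)\|\le\eta/2$. Lemma 2.1 therefore finds $\delta$ to within $\eta/16$. The new iterate is within $\eta/8$ of $u(\theta_{t+1})$, as required.

For the last iterate $u$, return $y=\operatorname{clip}(u)$. Its error is at most $\eta/8+E\le1/4$. ∎

Lemmas 4.1–4.3 lead to the following algorithm.

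> **Algorithm 1:** $\textsc{Shrink}(x,R,\epsilon)$
>
> **Input:** a profile $x$, a bound $R\ge\|x-z\|$, and an accuracy $\epsilon>0$.
>
> While $R>\epsilon$:
> 1. Set $h=R/(r+2)$.
> 2. Evaluate the interactions at the points in (4), and form $b$ and $\mathbf B$ by (6).
> 3. Compute $y$ by Lemma 4.3.
> 4. Set $x\leftarrow x+hy$ and $R\leftarrow R-h/2$.
>
> Return $x$.

If the equilibrium lies in $[-1,1]^n$, start with $x=0$ and $R=1$. In general, Proposition 3.3 allows $R=\operatorname{res}(x)$.

**Theorem 4.4.** *Consider a dynamics (1)–(2) with real-valued opinions, size $m$ and rank $r$. Let $\|x-z\|\le R$ and $0<\epsilon\le R/2$. Then $\textsc{Shrink}$ always returns a profile within $\epsilon$ of $z$ in every coordinate, after at most*
$$\lceil2(r+2)\ln(R/\epsilon)\rceil$$
*rounds. Each round evaluates each interaction at most $2r$ times. All other work takes expected time $\tilde O(rm\log(R/\epsilon))$.*

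*In particular, if $r$ is bounded and each $f_a$ can be evaluated in time $O(|S_a|)$, the total expected time is $\tilde O(m\log(R/\epsilon))$.*

*Proof.* Suppose that $\|x-z\|\le R$ at the start of a round. Since $(r+1)h=R-h$, Lemma 4.2 gives $\|z-x-hy^*\|\le R-h$. Replacing $y^*$ by $y$ adds at most $h/4$. Thus $\|x-z\|\le R$ holds again after Step 4.

Each round multiplies $R$ by $1-1/(2(r+2))$, which gives the number of rounds. Apart from evaluations, Step 2 takes time $O(m)$, and Step 3 takes expected time $\tilde O(m)$. ∎

Since $R$ is a certified error bound, the algorithm can also detect when it has reached a given relative error.

**Corollary 4.5.** *In the setting of Theorem 4.4, let $0<\epsilon<1/2$ and let $Q$ be one of the five quantities. Put $\chi=1$ for $C_{\rm I}$, $C$ and $I_{\rm dc}$. For $D$ and $P$, assume $Q>0$ and put $\chi=1+C/Q$. Without knowing $\chi$, one can compute $\tilde Q$ with*
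$$(1-\epsilon)\tilde Q\le Q\le(1+\epsilon)\tilde Q$$
*in $O(r\log((n+W)\chi/\epsilon))$ rounds.*

*Proof.* Start from $x=s$ for $C_{\rm I}$ and from $x=0$ otherwise, with $R=\operatorname{res}(x)$. In each case $\|x-z\|^2\le\chi Q$. So initially $R\le(1+2d_{\max})\sqrt{\chi Q}$.

Run rounds until $\kappa R\le(\epsilon/3)\sqrt{Q(x)}$, and return $\tilde Q=Q(x)$. Inequality (3) gives the stated error. It also shows that the stopping condition holds once $\kappa R\le(\epsilon/4)\sqrt Q$, which bounds the number of rounds. ∎

**Corollary 4.6.** *Let $\Phi:\mathbb R^n\to\mathbb R^n$ satisfy*
$$|\Phi_i(x)-\Phi_i(x')|\le\sum_jp_{ij}|x_j-x'_j|$$
*for a known nonnegative matrix $(p_{ij})$ with row sums below one. Suppose that its fixed point lies in $[-1,1]^n$, and let $0<\epsilon\le1/2$.*

1. *If $\Phi$ is nondecreasing, then $2\lceil6\ln(1/\epsilon)\rceil$ evaluations of $\Phi$ suffice to find the fixed point to within $\epsilon$.*
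2. *If every row of $(p_{ij})$ has at most $r$ nonzero entries, then $O(r^2\log(1/\epsilon))$ evaluations of each $\Phi_i$ suffice, without monotonicity.*

*Proof.* Let $p_i=\sum_jp_{ij}$. If $p_i=0$, let $s_i$ be the constant $\Phi_i$. Otherwise, set $s_i=0$ and give agent $i$ the single interaction $\Phi_i/(1-p_i)$, with weights $p_{ij}/(1-p_i)$. Then $F=\Phi$, and Theorem 4.4 applies. In the first case the rank is one, and a round needs only $\Phi(x+h\mathbf 1)$ and $\Phi(x-h\mathbf 1)$. ∎

## 5 Fast Approximation Algorithm for Vector-Valued Opinions

In this section, we allow any dimension $k$ and assume only (1). We normalize so that
$$f_a(0)=0\ \text{ for all }a,\qquad\|s\|\le1. \tag{11}$$
This can be arranged by moving $f_a(0)$ into $s_i$ and rescaling. Let $N=\sum_a(1+w_a)\le m+W$. Each agent stores one vector $g_a$ for each of its interactions.

> **Algorithm 2:** $\textsc{Meet}(\epsilon)$
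>
> 1. Set $x=s$ and $g_a=0$ for all $a$. Put $K=\lceil2N\ln(1/\epsilon)\rceil$.
> 2. Draw $T$ uniformly from $\{K,\dots,K+\lceil N\rceil-1\}$.
> 3. Repeat $T$ times: choose $a$ with probability $(1+w_a)/N$. If $a\in\mathcal A_i$, compute
> $$\delta=\frac{f_a(x)-w_ax_i-g_a}{1+w_a},$$
> and add $\delta$ to both $g_a$ and $x_i$.
> 4. Return $x$.

For $a\in\mathcal A_i$, define the errors
$$e_i=x_i-z_i,\qquad\phi_a=g_a-\big(f_a(z)-w_az_i\big).$$
The algorithm maintains $x_i=s_i+\sum_{a\in\mathcal A_i}g_a$. Together with $z=F(z)$, this gives $e_i=\sum_{a\in\mathcal A_i}\phi_a$. Put
$$V_i=|e_i|^2+\sum_{a\in\mathcal A_i}|\phi_a|^2/w_a .$$
Let $v^t$ and $q^t$ be the vectors with entries $\mathbb EV_i$ and $\mathbb E|e_i|^2$ after $t$ steps.

**Lemma 5.1.** *For every $t\ge0$,*
$$\mathbf\Omega v^{t+1}\le(1-1/N)\,\mathbf\Omega v^t-q^t/N.$$
*Moreover, $\mathbf\Omega v^0\le\mathbf 1$.*

*Proof.* For $a\in\mathcal A_i$, write $p_a=(f_a(x)-f_a(z))/w_a$ and $u_a=e_i+\phi_a/w_a$. If $a$ is chosen, then $\delta=\frac{w_a}{1+w_a}(p_a-u_a)$. Only $V_i$ changes, and its change is
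$$2\langle u_a,\delta\rangle+\Big(1+\frac1{w_a}\Big)|\delta|^2=\frac{w_a}{1+w_a}\big(|p_a|^2-|u_a|^2\big).$$
The conditional expected change of $V_i$ is therefore $\frac1N\sum_{a\in\mathcal A_i}w_a(|p_a|^2-|u_a|^2)$.

By (1) and Cauchy–Schwarz, $\sum_{a\in\mathcal A_i}w_a|p_a|^2\le\sum_jw_{ij}|e_j|^2$. Since $\sum_{a\in\mathcal A_i}\phi_a=e_i$, we also have
$$\sum_{a\in\mathcal A_i}w_a|u_a|^2=(1+d_i)|e_i|^2+V_i .$$
Taking expectations gives
$$v^{t+1}\le v^t-\frac1N\big(v^t+(\mathbf I+\mathbf L)q^t\big).$$
Multiplying by $\mathbf\Omega\ge0$ proves the first claim.

For the second, $z_i$ is the weighted mean of $s_i$ and the vectors $f_a(z)/w_a$, with weights $1$ and $w_a$. The initial $V_i$ is their weighted sum of squared deviations from $z_i$. Thus
$$v_i^0=|s_i|^2+\sum_{a\in\mathcal A_i}\frac{|f_a(z)|^2}{w_a}-(1+d_i)|z_i|^2.$$
Let $c_j=|z_j|^2$. By (1), (11) and Cauchy–Schwarz, the middle sum is at most $\sum_jw_{ij}c_j$. So $v^0\le\mathbf 1-(\mathbf I+\mathbf L)c$, and $\mathbf\Omega v^0\le\mathbf 1-c\le\mathbf 1$. ∎

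**Theorem 5.2.** *Assume (1) and (11), and let $0<\epsilon\le1/2$. The output of $\textsc{Meet}$ satisfies $\mathbb E|x_i-z_i|^2\le\epsilon^2$ for every agent $i$. After $O(mk)$ preprocessing, the algorithm performs $O(N\log(1/\epsilon))$ steps, each with one evaluation and $O(k)$ other operations.*

*Proof.* Iterating Lemma 5.1 gives $\mathbf\Omega v^K\le e^{-K/N}\mathbf 1\le\epsilon^2\mathbf 1$. The lemma also gives $q^t/N\le\mathbf\Omega v^t-\mathbf\Omega v^{t+1}$. Summing,
$$\frac1{\lceil N\rceil}\sum_{t=K}^{K+\lceil N\rceil-1}q^t\le\mathbf\Omega v^K\le\epsilon^2\mathbf 1 .$$
The left side is the vector of mean squared errors of the output. An alias table allows each interaction to be sampled in constant time. ∎

For unweighted digraphs with scalar pairwise interactions computable in constant time, the total time is $O(m\log(1/\epsilon))$. This bound has no logarithmic factor in $n$ and needs no linear solver.

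## 6 Lower Bounds

In this section, we show that the dependence on the rank in Theorem 4.4 and its restriction on the dimension cannot simply be dropped. The algorithms may be randomized. They know the graph and $s$, and learn about interactions only by evaluation. A *round* is a batch of evaluations chosen before any of their answers is seen. Both proofs use a random instance, so by averaging it suffices to consider deterministic algorithms.

**Theorem 6.1.** *Fix $\beta\ge1$. For all large $r$, there is a family of instances with real-valued opinions, unit weights, rank $r$ and $\|z\|\le1$ for which the following holds. An algorithm that makes at most $r^\beta$ evaluations, and achieves $\|x-z\|<1/2$ with probability at least $1/2$ on every instance, needs $\Omega(\sqrt{r/\log r})$ rounds.*

*Proof.* Let $\theta=\sqrt{2(\beta+1)\ln r/r}$ and $H=\lfloor1/(4\theta)\rfloor$. Take layers $0,\dots,H$ of $r$ agents each. Layer $0$ has internal opinions $1$ and no interactions. All other internal opinions are $0$.

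Let $\sigma^0=\mathbf 1$, and let $\sigma^1,\dots,\sigma^H$ be independent uniform vectors in $\{\pm1\}^r$. Agent $i$ of layer $t\ge1$ has the single interaction
$$\sigma_i^t\big(\langle\sigma^{t-1},\operatorname{clip}(x^{t-1})\rangle-\theta r\big)_+,$$
where $x^{t-1}$ lists the opinions of the preceding layer. The equilibrium on layer $t$ is $c_t\sigma^t$, where $c_0=1$ and
$$c_{t+1}=\frac r{r+1}(c_t-\theta)_+\ge c_t-2\theta .$$
Thus $c_H\ge1/2$, and a correct output determines $\sigma^H$.

Suppose that the algorithm uses fewer than $H$ rounds. Consider a modified run in which, in round $q$, all evaluations on layers $t>q$ are answered by zero. Its queries in round $q$ depend only on $\sigma^0,\dots,\sigma^{q-1}$. By Hoeffding's inequality, each substituted answer is wrong with probability at most $e^{-\theta^2r/2}=r^{-\beta-1}$.

The true and modified runs therefore differ with probability at most $1/r$. The output of the modified run is independent of $\sigma^H$. The success probability is at most $1/r+2^{-r}<1/2$. ∎

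**Theorem 6.2.** *Let $w\ge1$ and $0<\epsilon\le(8+8w)^{-2}$. Consider two agents who follow each other with weight $w$. There is a dimension $k$, polynomial in $w/\epsilon$, in which any algorithm with the error guarantee of Theorem 5.2 needs at least $H=\lfloor\frac w2\ln\frac1\epsilon\rfloor$ evaluations in the worst case.*

*Proof.* Put $\gamma=w/(1+w)$, $\theta=\epsilon/H$ and $k=H+\lceil4H^2/\theta^2\rceil$. Fix a unit vector $u_0$ and extend it to a uniformly random orthonormal sequence $u_0,\dots,u_H$. Let $\Pi$ be the projection onto the unit ball, and define
$$T(x)=\sum_{t=0}^{H-1}\big(\langle u_t,\Pi x\rangle-\theta\big)_+\,u_{t+1}.$$
This map is 1-Lipschitz and $T(0)=0$. Both agents have internal opinion $u_0$, and each applies $wT$ to the other's opinion.

Both equilibrium opinions equal $\sum_tc_tu_t$, where $c_0=1-\gamma$ and $c_{t+1}=\gamma(c_t-\theta)_+$. This vector lies in the unit ball because $\sum_tc_t\le1$. Since $1-\gamma\ge8\sqrt\epsilon$ and $\gamma^H\ge e^{-H/w}\ge\sqrt\epsilon$, we have
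$$c_H\ge(1-\gamma)\gamma^H-H\theta\ge7\epsilon .$$

Suppose that the algorithm makes $H-1$ evaluations, padding if necessary. Consider the modified run in which evaluation $q$ is answered using only the terms $t<q$ of $T$. Denote its queries by $x^1,\dots,x^{H-1}$ and its output for the first agent by $x^H$. Then $x^q$ depends only on $u_0,\dots,u_{q-1}$. Consequently,
$$\mathbb E\langle u_t,\Pi x^q\rangle^2\le\frac1{k-H}\qquad(1\le q\le t\le H).$$

By Markov's inequality and a union bound, with probability at least $3/4$ all these inner products are at most $\theta$ in absolute value. On this event the two runs agree, and
$$|x^H-z_1|\ge|\Pi x^H-z_1|\ge c_H-\theta\ge6\epsilon .$$
The mean squared error therefore exceeds $\epsilon^2$. ∎

Here $N=2+2w$, so the bound $O(N\log(1/\epsilon))$ of Theorem 5.2 is optimal on these instances.

## 7 Conclusion

Nearly linear evaluation of opinion quantities does not depend on linear or symmetric interactions. For real-valued opinions and bounded rank, it suffices to know a bound on each influence as in (1). Each further bit of the equilibrium then costs a constant number of evaluations per interaction and polylogarithmically many linear solves. For high-dimensional opinions, the worst-case cost grows linearly with the weights, and a local update attains it.

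Our results are theoretical and assume exact real arithmetic. They do not cover rules that violate (1), such as sharp confidence thresholds. Two questions remain open. One is where between $\sqrt{r/\log r}$ and $r$ the true number of rounds lies. The other is whether polylogarithmic dependence on the weights is possible in nearly linear time for opinions of a fixed dimension $k\ge2$.
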